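\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\MUH}{\mathrm{MUH}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\LS}{\mathrm{LS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\pred}{pred}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\sign}{sign}

\title{Robust, Convex and Accurate:\\ What Output Regularization Can Do about Label Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A loss is robust to uniform label noise if noisy and clean labels lead to the
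same predictions. The known robust losses are either non-convex or, like the
unhinged and square losses, can fail badly on separable data. We show that output
regularization resolves this conflict. First, a smooth, strictly convex
classification loss is robust for all linear models if and only if it is the
unhinged loss plus an output regularizer that is homogeneous of some degree
$1+\alpha$. Second, we construct such a regularizer for which every stationary
point of the noisy risk, in a linear model or a neural network, has clean error at
most twice the hinge risk of any tangent model, plus a term proportional to
$\alpha$. The loss does not depend on the noise rate, and the bound depends
neither on the noise rate nor on the number of classes. At margin $\gamma$ the
worst-case error is $\Theta(\min\{1,\alpha/\gamma\})$, which is optimal for the
degree. Third, dividing the cross entropy risk by the label smoothing penalty
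gives an exactly robust objective that needs no such parameter and keeps the error
guarantee of clean cross entropy training up to a constant factor.
\end{abstract}

\section{Introduction}

Large training sets are labeled quickly, and some of the labels are wrong. A
practitioner would like to obtain the classifier that correct labels would have
produced, without estimating how many are wrong and without changing the model. We
study this problem for uniform label noise.

\paragraph{Robust Losses:}
One would like a loss with three properties. It should be \emph{robust}, so that
noise does not change the predictions. It should be \emph{convex}, so that it can
be minimized. It should be \emph{accurate}, so that the predictions are good
whenever the model contains a good classifier. Any two are available. The mean
absolute error is robust and accurate, but it is not convex and trains poorly
\cite{ghosh,zhang}. Cross entropy is convex and accurate on clean labels, but
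noise can reduce it to guessing \cite{ls10}. The unhinged loss is robust and convex
\cite{unhinged}, but it can be no better than guessing even on clean separable data
\cite{ls22}. These results are often read as saying that convexity has to be given
up; \cite{mnw} collects many such statements.

\paragraph{Output Regularization:}
Shoham, Avidor and Israel \cite{source} proved that the multi-category unhinged
loss with a quadratic output regularizer is robust. They also showed that, under
local non-degeneracy conditions, other regularized losses approach this one as the
regularization coefficient grows, and they proposed this as the reason why label
smoothing helps. This leaves two questions. Which losses are robust at a finite
coefficient? And is any of them accurate?

We answer both, for any number of classes.
\begin{itemize}
\item A regular convex loss is robust exactly when it is the unhinged loss plus a
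homogeneous output regularizer (Theorem~\ref{thm:char}). Output regularization is
therefore the only route to robustness for such losses.
\item With a suitable regularizer of degree slightly above one, the loss is also
accurate at every stationary point (Theorem~\ref{thm:main}). This is our main
result. The dependence on the degree is optimal (Theorem~\ref{thm:lower}). In
particular, the quadratic regularizer can misclassify almost all of a separable
distribution.
\item Label smoothing is not robust at any fixed coefficient. It becomes exactly
robust, and accurate, when the risk is divided by the penalty
(Theorem~\ref{thm:ratio}). We give a finite-sample bound for this rule
(Theorem~\ref{thm:sample}).
\end{itemize}

\section{Notations and Preliminaries}

Let $X$ be an input with clean label $Y\in[C]=\{1,\dots,C\}$, $C\ge2$. Given
$(X,Y)$, the noisy label $\bar Y$ takes each wrong value with probability
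$\rho/(C-1)$, where $0\le\rho<(C-1)/C$. Let $e_y$ be the one-hot vector of $y$ and
$\one$ the all-ones vector. Put
\[
a=1-\frac{\rho C}{C-1}\in(0,1],\qquad e_y^\star=e_y-\frac1C\one,\qquad
V=\{z\in\R^C:\ip{z}{\one}=0\}.
\]
Then $P(\bar Y=j\mid X,Y)=a\,1\{j=Y\}+(1-a)/C$, and so
\begin{equation}\label{eq:shrink}
\E[e^\star_{\bar Y}\mid X,Y]=a\,e^\star_Y .
\end{equation}

An \emph{output} is a bounded random vector $Z=f(X)\in\R^C$, and a \emph{family}
$\calZ$ is a set of outputs. A \emph{linear family} is
$\{W\phi(X):W\in\R^{C\times m}\}$ for a bounded feature map $\phi$. A family is a
\emph{cone} if it is closed under multiplication by positive numbers. Networks with
a linear last layer form cones. We write $\pred(z)$ for the set of indices of the
largest coordinates of $z$. The clean error counts ties as mistakes:
\[
\err(Z)=P\bigl(Z_Y\le\max\nolimits_{j\ne Y}Z_j\bigr).
\]

For a loss $l:\R^C\times[C]\to\R$, the clean and noisy risks are
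$L_l(Z)=\E\, l(Z,Y)$ and $\bar L_l(Z)=\E\, l(Z,\bar Y)$. Following \cite{source},
$l$ is \emph{robust} for $\calZ$ if, for every $\rho$, each minimizer of $\bar L_l$
over $\calZ$ has almost surely the same predictions as some minimizer of $L_l$ over
$\calZ$. We use the multi-category unhinged (MUH), hinge and cross entropy (CE)
losses,
\[
l^{\MUH}(z,y)=-\ip{z}{e_y^\star},\quad
l^{\rm hinge}(z,y)=\max_{j\ne y}(1+z_j-z_y)_+,\quad
l^{\CE}(z,y)=\log\sum_je^{z_j}-z_y,
\]
with risks $L_{\MUH}$, $L_{\rm hinge}$ and $L_{\CE}$. Here
$t_\pm=\max(\pm t,0)$.

A linear family has \emph{margin} $\gamma\in(0,1]$ if $\|\phi(X)\|\le1$ and there
is a $W^\star$ with $\|W^\star\|_F\le1$ such that, almost surely,
$(W^\star\phi(X))_Y-(W^\star\phi(X))_j\ge\gamma$ for all $j\ne Y$.

\section{Related Work}

\paragraph{Symmetric Losses:}
A loss with $\sum_yl(z,y)$ constant is robust for every family \cite{ghosh}. The
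unhinged loss is essentially the only convex loss of this kind, for two classes
\cite{unhinged,mean} and for more \cite{paquin}. Symmetry is not necessary on
linear families, since the square loss is robust there \cite{manwani,source}.
Theorem~\ref{thm:char} finds all regular convex losses that are robust on linear
families.

\paragraph{Failure of Convex Losses:}
Long and Servedio \cite{ls10} showed that for every convex potential there is a
separable problem on which label noise leads to error $1/2$. Mansour, Nock and
Williamson \cite{mnw} extended this to proper losses. The margin in these examples
is chosen after the loss. Theorem~\ref{thm:main} shows that this order matters:
for each margin, one convex loss succeeds on all problems with that margin and at
all noise rates. The example behind Theorem~\ref{thm:lower} is modeled on the
three-point example of \cite{ls10}.

\paragraph{Losses that Depend on the Noise Rate:}
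If $\rho$ is known, the noise can be cancelled by loss correction
\cite{natarajan}. For cross entropy this amounts to label smoothing with a negative
coefficient \cite{lukasik,wei}. The leaky ReLU loss, tuned to $\rho$, learns binary
classifiers with a margin \cite{dgt,ddkwz}. It is the unhinged loss plus a
regularizer of degree one, and we borrow from its analysis the idea of testing the
gradient against the target. On separable data these methods can be run over a grid
of values of $\rho$ and then validated, so learnability with an unknown rate is not
new. What is new here is a single objective that is accurate and whose predictions
are unchanged by noise on every distribution, separable or not.

\paragraph{Normalized Losses:}
Ma et al.\ \cite{ma} make a loss symmetric by dividing it by $\sum_jl(z,j)$ at each
example. This destroys convexity, and they report underfitting. In
Section~\ref{sec:ce} we divide after averaging over the examples.

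\section{The Robust Convex Losses}

Call $g$ \emph{homogeneous of degree} $1+\alpha$ if $g(tz)=t^{1+\alpha}g(z)$ for
all $t>0$. For quadratic $g$, the following lemma is Theorem~1 of \cite{source}.

\begin{lem}\label{lem:scale}
Let $l=l^{\MUH}+g$, where $g$ is continuous and homogeneous of degree
$1+\alpha>1$. Put $\lambda=a^{1/\alpha}$. Then
$\bar L_l(\lambda Z)=a\lambda\,L_l(Z)$ for every output $Z$. In particular, $l$ is
robust for every cone.
\end{lem}
\begin{proof}
By \eqref{eq:shrink},
$\bar L_l(\lambda Z)=a\lambda L_{\MUH}(Z)+\lambda^{1+\alpha}\E\, g(Z)
=a\lambda L_l(Z)$. So the noisy minimizers are the clean minimizers multiplied by
$\lambda$.
\end{proof}

The whole noisy risk is thus a rescaled copy of the clean risk. This looks much
stronger than robustness, which concerns only the predictions of minimizers. We
show that the two are equivalent for the following standard kind of loss.

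\begin{defn}
A loss is \emph{regular} if
\begin{enumerate}
\item[(i)] each $l(\cdot,y)$ is differentiable, is strictly convex on $V$, and is
unchanged when a multiple of $\one$ is added to $z$;
\item[(ii)] $l(\sigma z,\sigma y)=l(z,y)$ for every permutation $\sigma$ of the
classes;
\item[(iii)] for every probability vector $q$ with positive entries and a unique
largest entry $q_y$, the function $\sum_jq_j\,l(\cdot,j)$ has a minimizer, and this
minimizer has $\pred=\{y\}$.
\end{enumerate}
\end{defn}

Cross entropy, with or without label smoothing, is regular. So is the square loss
on centered outputs.

\begin{thm}\label{thm:char}
A regular loss $l$ is robust for every distribution and every linear family if and
only if
\[
l(z,y)=b\,l^{\MUH}(z,y)+g(z)+\mathrm{const},
\]
where $b>0$ and $g$ is homogeneous of degree $1+\alpha$ for some $\alpha>0$.
\end{thm}

The proof is in the appendix. We call $1+\alpha$ the \emph{degree} of the loss.
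Note that the splitting into a symmetric part and an output regularizer is a
conclusion of the theorem. Together with Lemma~\ref{lem:scale}, it shows that
linear models are the only test a loss has to pass.

\begin{cor}
A regular loss that is robust for all linear families is robust for every cone,
and hence for every network with a linear last layer.
\end{cor}

\section{Accuracy}

It remains to choose $g$. Put $\pi(z)=\one/C+\nabla g(z)$, so that the gradient of
$l^{\MUH}+g$ is $\pi(z)-e_y$. As with any Fenchel--Young loss \cite{fy}, $\pi(z)$
plays the role of a vector of class probabilities. At a stationary point of the
clean risk, $\pi(Z)$ and $e_Y$ have the same correlation with every direction in
which the model can move. Suppose that one of these directions separates the
classes. If the entries of $\pi(Z)$ were nonnegative, this would force
$\pi(Z)=e_Y$.

Errors therefore come from negative entries. A quadratic regularizer makes $\pi$
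affine in $z$, so these entries can be large. For $0<\alpha\le1$ we define instead
\begin{equation}\label{eq:g}
g_\alpha(z)=\min_{c\in\R}\ \frac1{1+\alpha}\sum_{j\in[C]}
\Bigl[(z_j-c)_+^{1+\alpha}+\frac1C(c-z_j)_+^{1+\alpha}\Bigr],
\qquad l_\alpha=l^{\MUH}+g_\alpha .
\end{equation}
This regularizer is homogeneous of degree $1+\alpha$. As $\alpha\to0$ it tends to
$\max_jz_j-\frac1C\sum_jz_j$, which is also the shape of the label smoothing
penalty at large $z$.

Each summand in \eqref{eq:g} is a differentiable, strictly convex and coercive
function of $z_j-c$. So the minimizing $c=c(z)$ is unique, and $g_\alpha$ is
convex, strictly so on $V$. Freezing $c$ gives a differentiable function that
touches $g_\alpha$ from above. Hence $g_\alpha$ is differentiable, and
\begin{equation}\label{eq:pi}
\pi_j(z)=\frac1C+(z_j-c)_+^\alpha-\frac1C(c-z_j)_+^\alpha,
\qquad \sum_j\pi_j(z)=1 .
\end{equation}
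The second identity is the optimality condition for $c$. The coordinates of
$\pi(z)$ have the same order as those of $z$. The minimizer in (iii) exists because
$g_\alpha$ grows superlinearly on $V$, and it solves $\pi(z)=q$. So $l_\alpha$ is
regular.

\begin{defn}
Let $\calT$ be a linear space of outputs. An output $Z\in\calT$ is
\emph{stationary along} $\calT$ for the noisy risk of $l$ if
$\E\ip{\nabla l(Z,\bar Y)}{U}=0$ for all $U\in\calT$.
\end{defn}

A minimizer over a linear family is stationary along that family. For a network
$f_\theta$, let $\calT$ be the tangent space
$\{\frac{d}{dt}f_{\theta+t\delta}(X)|_{t=0}:\delta\}$. It contains $f_\theta(X)$ if
the last layer is linear. A critical point $\theta$ of the noisy risk is then
stationary along $\calT$, provided that these derivatives are bounded and the risk
can be differentiated under the expectation.

\begin{thm}\label{thm:main}
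Let $0<\alpha\le1$, and let $C$ and $\rho$ be arbitrary. The convex loss $l_\alpha$
is robust for every cone. If $Z$ is stationary along $\calT$ for the noisy risk of
$l_\alpha$, then
\[
\err(Z)\le 2L_{\rm hinge}(U)+4\alpha(1+2M)
\]
for every $U\in\calT$ such that $\max_jU_j-\min_jU_j\le M$ almost surely.
\end{thm}

Both sides refer to the clean labels. For comparison, minimizing the hinge loss on
clean labels guarantees error at most $L_{\rm hinge}(U)$.

\begin{proof}
Robustness is Lemma~\ref{lem:scale}. Replace $Z$ by $a^{-1/\alpha}Z$. This leaves
the error unchanged and divides $\nabla g_\alpha(Z)$ by $a$. By \eqref{eq:shrink},
stationarity becomes
\begin{equation}\label{eq:stat}
\E\ip{e_Y-\pi}{U'}=0\quad\text{for all }U'\in\calT,
\qquad\text{where }\pi=\pi(Z).
\end{equation}

We first show that the negative mass $\nu=\sum_j(\pi_j)_-$ is small. With
$c=c(Z)$, put
\[
A=(Z_Y-c)_+,\qquad B=\frac1C\sum_j(c-Z_j)_+ .
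\]
From \eqref{eq:pi} and $t^\alpha-1\le\alpha t$ we get $\nu\le\alpha B$. The vectors
$e_Y^\star$ and $\nabla g_\alpha(Z)$ lie in $V$, so their inner products with $Z$
and with $Z-c\one$ agree. Therefore $\ip{e_Y^\star}{Z}\le A+B$, and by Jensen's
inequality
\[
\ip{\nabla g_\alpha(Z)}{Z}
=\sum_j(Z_j-c)_+^{1+\alpha}+\frac1C\sum_j(c-Z_j)_+^{1+\alpha}
\ge A^{1+\alpha}+B^{1+\alpha}.
\]
Take $U'=Z$ in \eqref{eq:stat} and use $t^{1+\alpha}-t\ge\alpha(t-1)$:
\[
0\ge\E\bigl[A^{1+\alpha}-A+B^{1+\alpha}-B\bigr]\ge\alpha\,\E[A+B-2].
\]
Thus $\E B\le2$ and $\E\nu\le2\alpha$.

Now let $S=\sum_{j\ne Y}(\pi_j)_+$ be the positive mass on the wrong classes, and
let $h=l^{\rm hinge}(U,Y)$. For $j\ne Y$ we have $1-h\le U_Y-U_j\le M$. Taking
$U'=U$ in \eqref{eq:stat} gives
\[
0=\E\sum_{j\ne Y}\pi_j(U_Y-U_j)\ge\E[S(1-h)]-M\,\E\nu .
\]
Since $S\le1+\nu$ and $0\le h\le1+M$, it follows that
\[
\E S\le\E h+(1+2M)\E\nu\le L_{\rm hinge}(U)+2\alpha(1+2M).
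\]
Finally, if $Z_j\ge Z_Y$ for some $j\ne Y$, then $\pi_Y\le\pi_j\le S$, and so
$1\le\pi_Y+S\le2S$. Hence $\err(Z)\le2\E S$.
\end{proof}

\begin{cor}\label{cor:margin}
On a linear family with margin $\gamma$, every minimizer of $\bar L_{l_\alpha}$ has
error at most $20\alpha/\gamma$. If the classes are strictly separable without a
margin, the error tends to zero as $\alpha\to0$, uniformly in $\rho$.
\end{cor}
\begin{proof}
Take $U=W^\star\phi(X)/\gamma$, which has zero hinge risk and $M\le2/\gamma$. For
the second claim, let $U$ be a separating output. Then $L_{\rm hinge}(tU)\to0$ as
$t\to\infty$ by dominated convergence. Let $\alpha\to0$ and then $t\to\infty$.
\end{proof}

No other regularizer of the same degree does better, up to a constant factor.

\begin{thm}\label{thm:lower}
Let $l$ be a regular loss as in Theorem~\ref{thm:char}, of degree $1+\alpha$, and
put $\alpha'=\min(\alpha,1)$. For every $\gamma\le1/32$ there is a distribution on
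six points of $\R^2$, with margin $\gamma$, on which the linear minimizer of
$\bar L_l$ has error at least
\[
\frac{\alpha'}{\alpha'+240\gamma}
\]
at every noise rate, including zero.
\end{thm}

For $\alpha\le1$, the best worst-case error of a robust regular loss of degree
$1+\alpha$ is therefore $\Theta(\min\{1,\alpha/\gamma\})$. For the quadratic
regularizer, which is the limit studied in \cite{source}, the error can exceed
$1-240\gamma$.

\section{Softmax Cross Entropy}\label{sec:ce}

The label smoothing penalty is
\[
g^{\LS}(z)=\frac1C\sum_jl^{\CE}(z,j)=\log\sum_je^{z_j}-\frac1C\sum_jz_j\ \ge\ \log C,
\]
and $l^{\CE}=l^{\MUH}+g^{\LS}$. Cross entropy with smoothing coefficient
$\beta\ge0$ is therefore $l^{\MUH}+(1+\beta)g^{\LS}$. The penalty grows linearly,
so by Theorem~\ref{thm:char} no value of $\beta$ makes this loss robust for all
linear families.

Theorems~\ref{thm:char} and~\ref{thm:lower} also show that no single regular loss
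is robust and accurate at all margins. Both theorems concern objectives that are
averages over examples, and we can avoid them by combining two averages. Put
$G(Z)=\E\, g^{\LS}(Z)$ and define the \emph{normalized risk}
\[
\bar J(Z)=\frac{\bar L_{\CE}(Z)}{G(Z)}=1+\frac{\bar L_{\MUH}(Z)}{G(Z)} .
\]
For $\beta\le1$, the condition $\bar J\le\beta$ reads
$\bar L_{\CE}-\beta G\le0$, and the left side is convex in $Z$. Over a convex
family, $\bar J$ can therefore be minimized by bisection over convex problems, as
is usual for ratios \cite{dinkelbach}. Each of these problems is label smoothing
with a negative coefficient. The bisection selects the coefficient at which the
minimal training loss is zero.

\begin{thm}\label{thm:ratio}
For every family $\calZ$, the minimizers of $\bar J$ do not depend on $\rho$. If
$\calZ$ is convex, then every minimizer $Z$ satisfies
\[
\err(Z)\le2e\inf_{U\in\calZ}L_{\CE}(U).
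\]
\end{thm}

Minimizing cross entropy on clean labels guarantees error at most
$\inf_UL_{\CE}(U)/\log2$. So exact robustness costs only a constant factor in this
bound.

On a finite sample $(X_i,\bar Y_i)_{i\le n}$ we add a small offset to the
denominator. Let $\hat W$ minimize
\begin{equation}\label{eq:emp}
\frac{\frac1n\sum_il^{\MUH}(W\phi(X_i),\bar Y_i)}
{\frac1n\sum_ig^{\LS}(W\phi(X_i))+\epsilon}
\qquad\text{subject to}\quad\|W\|_F\le s:=\frac{\log(C/\epsilon)}{\gamma}.
\end{equation}

\begin{thm}\label{thm:sample}
There is an absolute constant $K$ with the following property. If the linear family
has margin $\gamma$, $0<\epsilon<1/2$, and
\[
n\ge K\left(\frac{\rho\log^2(C/\epsilon)}{a^2\gamma^2\epsilon^2}
+\frac{\log^3(C/\epsilon)}{\gamma^2\epsilon}\right),
\]
then $\err(\hat W\phi(X))\le42\epsilon$ with probability at least $0.9$.
\end{thm}

For two classes this matches, up to logarithms, the sample size in \cite{ddkwz}
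for a loss tuned to $\rho$. That paper also gives evidence that efficient
algorithms cannot avoid the factor $\epsilon^{-2}$. The rule \eqref{eq:emp} uses
neither $\rho$ nor a validation set. Its sample size is independent of the
dimension and, for fixed $a$, polylogarithmic in $C$.

\paragraph{Handling Non-Convex Families:}
For a network, the accuracy bound of Theorem~\ref{thm:ratio} applies to the convex
family obtained by varying a norm-bounded last layer. To compare with the entire
family, one can use the penalty as a constraint. Let $Z$ minimize $\bar L_{\MUH}$
over $\{Z\in\calZ:G(Z)\le R\}$, where $\calZ$ is arbitrary. By \eqref{eq:shrink},
the solutions do not depend on $\rho$. Every $U\in\calZ$ with $G(U)=R$ satisfies
\[
L_{\CE}(Z)=L_{\MUH}(Z)+G(Z)\le L_{\MUH}(U)+R=L_{\CE}(U).
\]
So if the clean cross entropy has a minimizer, one value of $R$ recovers a clean
minimizer at all noise rates.

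\section{Conclusion}

A convex loss can be exactly robust to uniform label noise and still be accurate.
Among regular losses, robustness forces the unhinged loss with a homogeneous output
regularizer. The degree of the regularizer then decides the best possible accuracy,
and it has to be close to one. Label smoothing attains both goals when the risk is
divided by the penalty.

Our results for networks concern the population risk, and they do not address the
memorization of a finite sample. For small $\alpha$, the outputs under $l_\alpha$
have the very small scale $a^{1/\alpha}$, so the normalized risk is probably the
more practical of the two methods. We do not know whether a version of
Theorem~\ref{thm:char} holds without convexity.

\appendix
\section{Proofs}

\subsection*{Proof of Theorem~\ref{thm:char}}

Sufficiency is Lemma~\ref{lem:scale}, after dividing by $b$. For necessity, fix
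$a\in(0,1)$ and put
\[
g(z)=\frac1C\sum_jl(z,j),\qquad \bar l(z,y)=a\,l(z,y)+(1-a)g(z).
\]
Then $\bar L_l=L_{\bar l}$. A \emph{problem} is a finite list of feature vectors
$x_i$, labels $y_i$ and weights $\mu_i>0$, normalized to a distribution. By (i), we
may take the models to be linear maps from the span of the $x_i$ into $V$. All
gradients lie in $V$.

\emph{Step 1: one-point problems.} By (iii), $\bar l(\cdot,y)$ has a minimizer that
predicts $y$. Apply robustness to the problem with the single point $x=1$ and label
$y$. It shows that $l(\cdot,y)$ also has a minimizer that predicts $y$. Both
minimizers are unique in $V$, so by (ii) they are $s\,e_y^\star$ for $l$ and
$\lambda s\,e_y^\star$ for $\bar l$, with $s,\lambda>0$ independent of $y$.

A strictly convex function on $V$ that has a minimizer is coercive. Hence every
problem has a unique clean minimizer $W$ and a unique noisy minimizer $\bar W$. By
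(ii), and since $l(\cdot,y)$ decreases from $0$ toward $s\,e_y^\star$,
\begin{equation}\label{eq:zero}
\nabla g(0)=0,\qquad \nabla l(0,y)=-b\,e_y^\star\quad\text{for some }b>0 .
\end{equation}

\emph{Step 2: $\bar W=\lambda W$ in every problem.} Add $C$ new feature
coordinates. Replace each $x_i$ by $(x_i,0)$, and add the points $(0,e_j)$ with
labels $j\in[C]$. The risk splits into independent parts, so the clean and noisy
minimizers are
\[
T(x,w)=Wx+s\,\Pi w,\qquad \bar T(x,w)=\bar Wx+\lambda s\,\Pi w,
\]
where $\Pi$ is the orthogonal projection onto $V$.

Now add one more point $(x,w)$, with label $1$ and weight $\tau$. Its loss is
bounded below and the rest of the risk is coercive. So the two minimizers stay
bounded as $\tau\to0$, and by uniqueness they converge to $T$ and $\bar T$. For each
$\tau>0$ they have the same prediction at $(x,w)$. Therefore, if $T(x,w)$ and
$\bar T(x,w)$ each have a unique largest coordinate, it is the same coordinate.

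Suppose that $d=\bar Wx/\lambda-Wx$ is nonzero for some $x$. Since $d\in V$, the
sets $\pred(d)$ and $\pred(-d)$ are disjoint. Choose $w$ such that
$T(x,w)=-d/2+\zeta$, where $\zeta\in V$ is small and generic. Then
$\bar T(x,w)/\lambda=d/2+\zeta$. Each vector has a unique largest coordinate, the
first in $\pred(-d)$ and the second in $\pred(d)$. This is a contradiction.

\emph{Step 3: linear relations among gradients are preserved.} For $z\in V$ put
$v(z,y)=\nabla l(z,y)$ and $\bar v(z,y)=(\nabla\bar l)(\lambda z,y)$. We claim that
for finite sums
\begin{equation}\label{eq:rel}
\sum_ic_i\,v(z_i,y_i)=0\quad\Longrightarrow\quad\sum_ic_i\,\bar v(z_i,y_i)=0 .
\end{equation}
Write $v_i=v(z_i,y_i)$ and $\bar v_i=\bar v(z_i,y_i)$. We extend the list of pairs,
giving every new pair the coefficient $c_i=0$.

First add $(2s\,e_1^\star,1)$ and $(s\,e_1^\star/2,1)$. By strict convexity,
$\ip{v}{z}$ is positive at the first and negative at the second. So there are
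weights $\mu_i>0$ with $\sum_i\mu_i\ip{v_i}{z_i}=0$. Next add the images of each
pair under all non-identity permutations of the classes, with the same weight. The
matrix $\sum_i\mu_iv_iz_i^\top$ now commutes with all permutation matrices and
annihilates $\one$, so it is a multiple of $\Pi$. Its trace is zero, so it is zero.

Consider the problem with features $x_i=(z_i,c_i/\mu_i)$, labels $y_i$ and weights
$\mu_i$, and the model $W(z,t)=z$. The gradient of the clean risk at $W$ is
proportional to
\[
\sum_i\mu_iv_ix_i^\top=\Bigl(\sum_i\mu_iv_iz_i^\top,\ \sum_ic_iv_i\Bigr)=0 .
\]
So $W$ is the clean minimizer. By Step 2, $\lambda W$ is the noisy minimizer, and
hence $\sum_i\mu_i\bar v_ix_i^\top=0$. The last column of this identity is
\eqref{eq:rel}.

\emph{Step 4: the form of the loss.} By \eqref{eq:zero}, the vectors $v(0,j)$ span
$V$, and $\bar v(0,j)=a\,v(0,j)$. Express $v(z,y)$ as a combination of them and
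apply \eqref{eq:rel}. This gives $\bar v(z,y)=a\,v(z,y)$, that is,
\[
a\nabla l(\lambda z,y)+(1-a)\nabla g(\lambda z)=a\nabla l(z,y).
\]
Average over $y$, and then subtract the average:
\begin{equation}\label{eq:fe}
\nabla g(\lambda z)=a\nabla g(z),\qquad
\nabla l(\lambda z,y)-\nabla g(\lambda z)=\nabla l(z,y)-\nabla g(z).
\end{equation}
Fix a nonzero $z_0\in V$. The function $\psi(t)=\ip{\nabla g(tz_0)}{z_0}$ is
strictly increasing, with $\psi(0)=0$ and $\psi(\lambda t)=a\psi(t)$. Thus
$\lambda<1$. Differentiable convex functions have continuous gradients, so
iterating the second identity in \eqref{eq:fe} gives
$\nabla l(z,y)-\nabla g(z)=-b\,e_y^\star$. Also $l(0,y)=g(0)$ by (ii). Hence
$l=b\,l^{\MUH}+g$.

Finally let $a$ vary. The relation $\psi(\lambda(a)t)=a\psi(t)$ shows that
$\lambda:(0,1)\to(0,1)$ is increasing and that
$\lambda(aa')=\lambda(a)\lambda(a')$. So $\lambda(a)=a^{1/\alpha}$ for some
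$\alpha>0$. Then $\nabla g(tz)=t^\alpha\nabla g(z)$ for $0<t<1$, and therefore for
all $t>0$. Integrating along rays shows that $g-g(0)$ is homogeneous of degree
$1+\alpha$. \qed

\subsection*{Proof of Theorem~\ref{thm:lower}}

By Lemma~\ref{lem:scale} we may take $\rho=0$. Let $\delta=4\gamma\le1/8$ and
\[
x_1=(1,2),\qquad x_2=(\delta,\tfrac12),\qquad x_3=(\delta,-\delta).
\]
The points $x_i$ have label $1$ and the points $-x_i$ have label $2$. Both $x_i$
and $-x_i$ have probability proportional to $\mu_i$, where
\[
\mu_1=\frac{1+2\delta}{2^\alpha-1},\qquad
\mu_2=\frac{6}{1-2^{-\alpha}},\qquad
\mu_3=\frac{1-4\delta}{\delta(1+\delta^\alpha)} .
\]
Put $d=e_1-e_2\in\R^C$ and $\phi(x)=x/\sqrt5$. The matrix
$W^\star=(d/\sqrt2,\,0)$ gives margin at least $\delta/\sqrt{10}\ge\gamma$.

Let $\sigma$ exchange classes $1$ and $2$. The risk is invariant under
$W\mapsto-\sigma W$, and its minimizer with values in $V$ is unique. So this
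minimizer has outputs $t(x)d$ for a linear function $t$. We have $g(-d)=g(d)>0$ by
(i) and (ii). Hence, up to an additive constant,
\[
l(td,1)=l(-td,2)=-bt+g(d)|t|^{1+\alpha}.
\]
After rescaling $t$ and the risk by positive constants, we are minimizing the
strictly convex function
\[
\sum_i\mu_i\Bigl(-t(x_i)+\frac{|t(x_i)|^{1+\alpha}}{1+\alpha}\Bigr).
\]
If $t(x)$ is the second coordinate of $x$, the negative gradient is
\[
\sum_i\mu_i\bigl(1-\sign(t(x_i))|t(x_i)|^\alpha\bigr)x_i
=-(1+2\delta)(1,2)+6(\delta,\tfrac12)+(1-4\delta)(1,-1)=0 .
\]
So this $t$ is the minimizer, and it misclassifies $\pm x_3$. Since
$2^\alpha-1\ge1-2^{-\alpha}\ge\alpha'/2$, we have $\mu_1+\mu_2\le15/\alpha'$. Also
$\mu_3\ge1/(4\delta)=1/(16\gamma)$. The error is therefore
$\mu_3/(\mu_1+\mu_2+\mu_3)\ge\alpha'/(\alpha'+240\gamma)$. \qed

\subsection*{Proof of Theorem~\ref{thm:ratio}}

We prove a lemma that also allows for sampling error.

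\begin{lem}\label{lem:ratio}
Let $\calZ$ be convex and $\kappa\ge0$. Let $\Lambda$ be a linear functional with
$|\Lambda-L_{\MUH}|\le\kappa$ on $\calZ$. If $Z$ minimizes $\Lambda/(G+\kappa)$
over $\calZ$ and $p=\softmax(Z)$, then for every $U\in\calZ$
\[
\E[1-p_Y]\le e\,L_{\CE}(U)+2\kappa .
\]
\end{lem}
\begin{proof}
We may assume that the right side is less than $1$. Then
$L_{\CE}(U)+\kappa<1/2<\log2\le G(U)$, so
\[
\Lambda(U)\le L_{\CE}(U)-G(U)+\kappa<0 .
\]
Hence $\Lambda(Z)<0$ as well. Put $t=(G(Z)+\kappa)/(-\Lambda(Z))$. Since
$-\Lambda(Z)\le G(Z)-L_{\CE}(Z)+\kappa$ and $L_{\CE}\ge0$, we have $t\ge1$.

By the choice of $Z$, the function $t\Lambda+G+\kappa$ is nonnegative on $\calZ$
and vanishes at $Z$. Its derivative at $Z$ toward $U$ is therefore nonnegative:
\[
t\Lambda(U)-t\Lambda(Z)+\E\ip{p-\one/C}{U-Z}\ge0 .
\]
Let $H(p)$ be the entropy of $p$. We have
\[
\ip{p-\one/C}{Z}=g^{\LS}(Z)-H(p),\qquad t\Lambda(Z)+G(Z)=-\kappa,
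\]
and $t\Lambda(U)\le\Lambda(U)\le L_{\MUH}(U)+\kappa$. Substituting these gives
\begin{equation}\label{eq:foc}
\E\bigl[\ip{p}{U}-U_Y+H(p)\bigr]\ge-2\kappa .
\end{equation}
Apply the Gibbs inequality $\ip{p}{w}+H(p)\le\log\sum_je^{w_j}$ with
$w_j=U_j-U_Y+1\{j\ne Y\}$:
\[
\ip{p}{U}-U_Y+H(p)+(1-p_Y)
\le\log\Bigl(1+e\sum_{j\ne Y}e^{U_j-U_Y}\Bigr)\le e\,l^{\CE}(U,Y).
\]
The last step is $1+er\le(1+r)^e$ for $r\ge0$. Take expectations and use
\eqref{eq:foc}.
\end{proof}

By \eqref{eq:shrink}, $\bar J=1+aL_{\MUH}/G$, so its minimizers do not depend on
$\rho$. Apply the lemma with $\Lambda=L_{\MUH}$ and $\kappa=0$. Every mistake has
$1-p_Y\ge1/2$, which gives the bound. \qed

\subsection*{Proof of Theorem~\ref{thm:sample}}

Let $Y_i$ be the clean labels, and put
\[
\xi=\frac1n\sum_i(e^\star_{\bar Y_i}-a\,e^\star_{Y_i})\,\phi(X_i)^\top .
\]
The summands are independent, and by \eqref{eq:shrink} they are centered. Each has
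second moment at most $\E\|e_{\bar Y}-e_Y\|^2=2\rho$. So $\E\|\xi\|_F^2\le2\rho/n$.
For $K\ge40$, Markov's inequality gives $s\|\xi\|_F/a\le\epsilon$ with probability
at least $0.95$.

On this event, apply Lemma~\ref{lem:ratio} to the empirical distribution of the
pairs $(X_i,Y_i)$. Let $\kappa=\epsilon$, and let $\Lambda$ be the numerator of
\eqref{eq:emp} divided by $a$. It differs from the clean empirical MUH risk by
$|\ip{W}{\xi}|/a\le\epsilon$. The model $sW^\star$ has cross entropy at most
$Ce^{-s\gamma}=\epsilon$. So the sample mean of $1-p_Y$ under $\hat W$ is at most
$(e+2)\epsilon$.

Let $m(W)=z_Y-\max_{j\ne Y}z_j$, with $z=W\phi(X)$, be the margin of an example. If
$m(\hat W)<1$, then $1-p_Y\ge1/(1+e)>1/4$. This therefore holds on at most a
$19\epsilon$ fraction of the sample.

We pass to the population by the Gaussian perturbation argument of
\cite{mcallester}. The PAC-Bayes theorem \cite{maurer} states the following for a
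loss with values in $[0,1]$, a fixed prior $Q_0$ and $n\ge8$. With probability at
least $0.95$, the empirical and true risks $\hat r$ and $r$ of every distribution
$Q$ over models satisfy
\[
\mathrm{kl}(\hat r\,\|\,r)\le\Delta:=\frac{\mathrm{KL}(Q\|Q_0)+\log(40\sqrt n)}{n},
\]
where $\mathrm{kl}$ is the binary relative entropy. Since
$\mathrm{kl}(\hat r\|r)\ge(r-\hat r)^2/(2r)$ for $r>\hat r$, this implies
$r\le2\hat r+2\Delta$.

Use the loss $1\{m(W)\le1/2\}$ on the clean sample, with $Q_0=N(0,\tau^2I)$,
$Q=N(\hat W,\tau^2I)$ and $\tau^{-2}=16\log(2C/\epsilon)$. For a fixed example,
drawing $W$ from $Q$ changes each $z_Y-z_j$ by a centered Gaussian of variance at
most $2\tau^2$. By a union bound, the margin changes by less than $1/2$ with
probability at least $1-\epsilon$. Hence $\hat r\le20\epsilon$ and
$\err(\hat W\phi(X))\le r+\epsilon$. Finally,
$\mathrm{KL}(Q\|Q_0)\le8s^2\log(2C/\epsilon)$, so $2\Delta\le\epsilon$ when $K$ is
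large enough. Both events hold together with probability at least $0.9$, and then
the error is at most $42\epsilon$. \qed

\end{document}
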